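# Identification of Independent Factor Models from Six Measurements at a Time, under a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonhomme and Robin (2005) identify a linear model with independent non-Gaussian factors and mutually independent errors from the joint law of all measurements. They require the matrix of pairwise products of loadings to have full column rank. We show that, under this rank condition, the laws of groups of six measurements suffice, however many measurements and factors there are. In particular, the errors need only be six-wise independent, each group of six being independent of the factors. The directions of the loadings are identified without moment conditions and without knowing the number of factors. Factor laws and marginal error laws are identified up to location and scale if each factor has an exponential moment or a zero-free characteristic function, and the errors' characteristic functions vanish on no interval. An example shows that six cannot be replaced by five. The results extend to clustered or moving-average errors with a known pattern, when the rank condition holds on the unrelated pairs of errors.

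JEL codes: C14, C38.

Keywords: factor models, independent component analysis, marginal distributions, dependent errors.

## 1 Introduction

This paper studies the identification of the factor model

$$Y=\Lambda X+U. \tag{1}$$

Here $Y$ collects $L$ measurements, $X$ collects $K$ independent non-Gaussian factors, $U$ collects $L$ errors, and $\Lambda$ is an unknown $L\times K$ matrix. Only $Y$ is observed.

Our benchmark is Theorem 6 of Bonhomme and Robin (2005), hereafter BR. Let $A_2(\Lambda)$ be the matrix with entries $\lambda_{\ell k}\lambda_{mk}$, whose rows are indexed by the pairs $\ell<m$ and whose columns are indexed by $k$. Suppose that the errors are mutually independent and independent of $X$, that variances are finite, and that no characteristic function vanishes. BR show that if $A_2(\Lambda)$ has rank $K$, then the law of $Y$ determines $\Lambda$ and all latent distributions, up to the sign and order of the normalized factors. This allows as many as $L(L-1)/2$ factors.

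That theorem has two limitations. First, it uses the joint law of all $L$ measurements. In a rotating panel, or a test administered in booklets, each individual supplies only a few of them. Second, it needs all $L$ errors to be jointly independent.

Applying the theorem to small groups of measurements does not remove these limitations. A small group has too many factors for the rank condition to hold. Distinct factors may merge within a group, or be absorbed by its errors. Moreover, the components found in different groups carry no labels with which to match them.

We show that groups of **six** are nevertheless enough for every $\Lambda$ satisfying BR's rank condition (Theorem 5). The number six depends on neither $L$ nor $K$. Zeros and ties among the loadings are allowed, and the competing model may have any finite number of non-Gaussian factors. The loading directions require no further distributional assumption. The latent laws require a condition on characteristic functions that is weaker than BR's. The same proof covers errors with a known pattern of dependence, if the rank condition is restricted accordingly.

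We also show that six is the smallest such number. It is the case $p=2$ of a general rule: a rank condition on monomials of degree $p$ makes groups of $2p+2$ sufficient for the loading directions, whereas groups of $2p+1$ can fail (Theorems 7 and 8).

Three lines of work are related to ours.

The first is the theory of linear structures of Kagan, Linnik and Rao (1973). It was developed by Székely and Rao (2000), Eriksson and Koivunen (2004), and Bonhomme and Robin (2005, 2010). Wang and Seigal (2024) treat one Gaussian source, and Forré (2026) gives a recent account. Evdokimov and White (2012) allow zeros of characteristic functions in the one-factor case. These results assume mutually independent errors or sources. We borrow the method of finite differences, and BR's use of cross-derivatives along a coordinate axis.

The second relaxes independence. Closest to us, Bonhomme and Robin (2009) allow errors to be correlated outside a known set of pairs, a device that we adopt. They recover the loadings of at most $L$ factors from moments up to order four, under conditions on the factors' cumulants. Ben-Moshe (2018) studies dependent latent variables with known loadings. Gassiat, Le Corff and Lehéricy (2022) allow two independent blocks of errors when the signal has light tails. In square noiseless models, Comon (1994) shows that pairwise independent outputs separate mutually independent sources, and Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025) replace independence by cumulant restrictions. To our knowledge, no earlier result obtains BR's conclusion from groups of bounded size under BR's rank condition alone.

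The third is the truncated moment problem. There, the support of a positive measure is located by integrating squares of polynomials (see Laurent, 2009). This classical idea does not apply directly to (1), since cumulants may not exist and have no fixed sign when they do. Our main step is to construct positive weights that take their place. It rests on a positivity argument in the spirit of the $\alpha$-decomposition theorem of Linnik and Zinger (see Linnik and Ostrovskii, 1977).

Section 2 defines the model, derives the identifying restrictions, and states the results. Section 3 concludes, and Section 4 contains the proofs.

## 2 Identification of linear independent factor models

We write $\varphi_Z$ for the characteristic function (c.f.) of $Z$, $e_\ell$ for the $\ell$th unit vector, and $Z_I$ for the subvector with indices in $I\subset\{1,\dots,L\}$. Constants count as Gaussian.

Throughout, $\mathcal J$ is a known nonempty set of pairs $\{\ell,m\}$ with $\ell\ne m$. It lists the pairs of errors that have no common source. The leading case is the *complete* one, where $\mathcal J$ contains all pairs.

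**Definition 1** (*$r$-representations*) A triple $(\Lambda,X,U)$, with $\Lambda=(\lambda_1,\dots,\lambda_K)$, is an $r$-representation if:

- (i) $X_1,\dots,X_K$ are mutually independent and none is Gaussian;
- (ii) for each $k$, $\lambda_{\ell k}\lambda_{mk}\neq0$ for some $\{\ell,m\}\in\mathcal J$;
- (iii) $U_I$ is independent of $X$ whenever $|I|\le r$;
- (iv) if $|I|\le r$ and $I$ contains $\{\ell,m\}\in\mathcal J$, then $U_I\overset d=V+V'$ for independent random vectors $V,V'$ with $V_\ell=0$ and $V'_m=0$.

Condition (ii) tells factors from errors. In the complete case it asks for two nonzero entries per column, as in BR.

Condition (iv) holds for every $\mathcal J$ if any $r$ errors are independent. It also holds for errors that are arbitrarily dependent within independent clusters, when $\mathcal J$ consists of pairs from different clusters. A third example is an MA($q$) process with independent innovations, when $\mathcal J$ consists of the pairs with $|\ell-m|>q$.

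**Definition 2** (*Identification from $r$ measurements at a time*) Two $r$-representations $(\Lambda,X,U)$ and $(\tilde\Lambda,\tilde X,\tilde U)$, with $K$ and $\tilde K$ factors, are *$r$-equivalent* if
$$(\Lambda X+U)_I\overset d=(\tilde\Lambda\tilde X+\tilde U)_I\quad\text{whenever } |I|\le r.$$
The first is *$r$-identified* if the following holds for every $r$-equivalent representation with no two proportional columns. We have $\tilde K=K$ and, after renumbering, there are constants $d_k\ne0$ and $c=(c_1,\dots,c_K)^T$ such that
$$\tilde\lambda_k=d_k\lambda_k,\qquad d_k\tilde X_k\overset d=X_k+c_k,\qquad \tilde U_I\overset d=(U-\Lambda c)_I\quad(|I|\le r).$$

Excluding proportional columns loses nothing, because their factors can be added together. If factors are normalized to zero mean and unit variance, then $d_k=\pm1$ and $c=0$.

The next assumption is used only for the latent laws, and only the true representation must satisfy it.

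**Assumption 3** (*Characteristic functions*)

- (a) For each $k$, either $\varphi_{X_k}$ has no real zero, or $X_k$ has an exponential moment, that is, $\mathbb E e^{\varepsilon|X_k|}<\infty$ for some $\varepsilon>0$.
- (b) If some factor has no exponential moment, then $\varphi_{U_I}$ is nonzero on a dense subset of $\mathbb R^I$ whenever $|I|\le3$.

For three-wise independent errors, (b) asks at most that no $\varphi_{U_\ell}$ vanish on an interval.

### 2.1 Identifying restrictions

For a multi-index $\alpha$, write $x^\alpha=\prod_\ell x_\ell^{\alpha_\ell}$ and $\operatorname{supp}\alpha=\{\ell:\alpha_\ell>0\}$. Fix a measurement $a$, which we call the *anchor*. Normalize the columns that load on it:
$$x_k=\lambda_k/\lambda_{ak}\quad(\lambda_{ak}\ne0),\qquad \tilde x_j=\tilde\lambda_j/\tilde\lambda_{aj}\quad(\tilde\lambda_{aj}\neq0).$$

**Lemma 4** (*Positive weights*) *Let two representations be $r$-equivalent, and fix an anchor $a$. There are weights $w_k>0$ and $\tilde w_j>0$ such that*
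$$\sum_{k:\lambda_{ak}\ne0}w_k\,x_k^\alpha=\sum_{j:\tilde\lambda_{aj}\ne0}\tilde w_j\,\tilde x_j^\alpha \tag{2}$$
*for every $\alpha$ such that $\operatorname{supp}\alpha\cup\{a\}$ has at most $r$ elements and contains a pair of $\mathcal J$.*

Equation (2) resembles a cumulant restriction, with two differences. The weights are strictly positive, and the same weights serve for monomials of every degree.

### 2.2 Semiparametric identification

Let $A_{\mathcal J}(\Lambda)$ be the matrix with entries $\lambda_{\ell k}\lambda_{mk}$, with one row for each $\{\ell,m\}\in\mathcal J$. In the complete case it equals $A_2(\Lambda)$. Our main result is the following.

**Theorem 5** (*Six measurements at a time suffice*) *Let $(\Lambda,X,U)$ be a 6-representation such that $A_{\mathcal J}(\Lambda)$ has rank $K$.*

- *(i) For every 6-equivalent representation, with any number of factors, each column of $\tilde\Lambda$ is a multiple of a column of $\Lambda$, and conversely.*
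- *(ii) If Assumption 3 holds, then $(\Lambda,X,U)$ is 6-identified.*

Theorem 5 contains part (ii) of BR's Theorem 6. Indeed, their models satisfy Definition 1 and Assumption 3 with $\mathcal J$ complete, and by (i) an alternative with $K$ factors has no proportional columns.

The number six arises as follows. The rank condition provides a quadratic form $q_k$ that vanishes on every column of $\Lambda$ except $\lambda_k$. For each coordinate $b$, the polynomial
$$(\xi_b-x_{bk})^2\,q_k(\xi)^2$$
is nonnegative and vanishes at all normalized true columns. Each of its monomials involves at most five coordinates, and the anchor is the sixth. By (2), the polynomial must also vanish at all normalized competing columns.

### 2.3 Other rank conditions

The argument works in any degree.

**Definition 6** (*Rank condition of degree $p$*) Let $p\geq1$. The matrix $B_{p,a}(\Lambda)$ has a row $(\lambda_1^\alpha,\dots,\lambda_K^\alpha)$ for each monomial of degree $p$ such that $\operatorname{supp}\alpha\cup\{a\}$ contains a pair of $\mathcal J$. We say that $\Lambda$ satisfies $R_p$ if $B_{p,a}(\Lambda)$ has rank $K$ for every $a$ that belongs to a pair of $\mathcal J$.

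The rows of $A_{\mathcal J}(\Lambda)$ are rows of $B_{2,a}(\Lambda)$, so the rank condition of Theorem 5 implies $R_2$. In the complete case, $R_1$ says that $\Lambda$ keeps rank $K$ when any one row is deleted. This is condition (ii) of BR's Theorem 11.

**Theorem 7** (*Groups of $2p+2$ measurements*) *Let $(\Lambda,X,U)$ be a $(2p+2)$-representation such that $\Lambda$ satisfies $R_p$.*

- *(i) For every $(2p+2)$-equivalent representation, each column of $\tilde\Lambda$ is a multiple of a column of $\Lambda$, and conversely.*
- *(ii) If $p=1$ and Assumption 3 holds, then $(\Lambda,X,U)$ is 4-identified.*

In the complete case, every $\Lambda$ without proportional columns satisfies $R_K$. To see this, multiply $K$ linear forms that are nonzero at $\lambda_k$ and vanish, respectively, at $e_a$ and at each of the other columns. Hence, after merging proportional columns, Theorem 7 also contains part (i) of BR's Theorem 6.

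### 2.4 Necessity

The group sizes above cannot be lowered, even if the whole law of $Y$ is observed.

**Theorem 8** (*Groups of $2p+1$ measurements do not suffice*) *Let $\mathcal J$ be complete and $p\ge1$. For some $L$ there are two $(2p+1)$-representations, each with $4^p$ factors, such that:*

- *(i) $\Lambda X+U\overset d=\tilde\Lambda\tilde X+\tilde U$, but no column of $\tilde\Lambda$ is a multiple of a column of $\Lambda$;*
- *(ii) both matrices satisfy $R_p$, and for $p=2$ we have $L=7$ and $\operatorname{rank}A_2(\Lambda)=\operatorname{rank}A_2(\tilde\Lambda)=16$;*
- *(iii) all factors and errors have zero means, exponential moments and zero-free c.f.'s, and the factors have unit variances;*
- *(iv) in each model the error vector is independent of the factors; the components of $U$ are mutually independent, and those of $\tilde U$ are $(2p+1)$-wise independent.*

Thus part (ii) of BR's Theorem 6 is true for six-wise independent errors (as regards loadings, factor laws and marginal error laws) and false for five-wise independent errors.

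Assumption 3(a) cannot be weakened to allow arbitrary isolated zeros, whatever the group size.

**Proposition 9** (*Isolated zeros*) *Let $\mathcal J$ be complete and $r\ge2$. There is an $r$-representation with independent Gaussian errors, $\operatorname{rank}A_2(\Lambda)=K$, and factor c.f.'s having only isolated zeros, that is not $r$-identified.*

## 3 Conclusion

Under BR's rank condition and Assumption 3, a non-Gaussian factor model is identified by its six-dimensional marginals, and five dimensions can fail. The lower bound concerns the worst case: a particular $\Lambda$ may need smaller groups. We have taken $\mathcal J$ as known and excluded Gaussian factors, and we have not studied estimation.

## 4 Proofs

We use four classical facts.

- **(F1)** (Marcinkiewicz) If a c.f. equals the exponential of a polynomial near the origin, then its law is Gaussian (Kagan, Linnik and Rao, 1973, Lemma 1.4.2).
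- **(F2)** (Cramér) If a sum of independent variables is Gaussian, so is each summand (Lukacs, 1970, Chapter 8).
- **(F3)** If $Z$ has an exponential moment, then $\varphi_Z$ is analytic in a strip, so its real zeros are isolated. Any c.f. that agrees with $\varphi_Z$ near the origin equals it everywhere (Lukacs, 1970, Chapter 7).
- **(F4)** (Stiemke, 1915) For a real matrix $M$, either $Mw=0$ for some $w$ with strictly positive entries, or there is $y$ such that $y^TM$ is nonzero and has nonnegative entries.

### 4.1 Proof of Lemma 4

For the columns that load on $a$, define the functions
$$f_k(\tau)=\ln|\varphi_{X_k}(\lambda_{ak}\tau)|,\qquad \tilde f_j(\tau)=\ln|\varphi_{\tilde X_j}(\tilde\lambda_{aj}\tau)|,$$
which are continuous near $0$.

Call $(I,z)$ *admissible* if $a\in I$, $|I|\le r$, $I$ contains a pair of $\mathcal J$, and $z\in\mathbb R^I$ has $z_a=1$ and no zero entry. For such $(I,z)$ put
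$$g_{I,z}=\sum_{k:(x_k)_I=z}f_k-\sum_{j:(\tilde x_j)_I=z}\tilde f_j .$$

*Step 1: $g_{I,z}$ is a polynomial near $0$.* Let $\{\ell,m\}\in\mathcal J$ be contained in $I$. Equate the log-moduli of the two c.f.'s of $Y_I$. By Definition 1, for small $t\in\mathbb R^I$,
$$g_{I,z}(z^Tt)+\sum_{i=1}^Ng_i(v_i^Tt)+G(t)+G'(t)=0. \tag{3}$$
The terms $g_i(v_i^Tt)$ come from the factors, in either model, whose column restricted to $I$ is a nonzero vector $v_i$ not proportional to $z$. The terms $G$ and $G'$ come from the errors. By Definition 1(iv), $G$ does not depend on $t_\ell$ and $G'$ does not depend on $t_m$.

For $i\le N$ choose $u_i$ with $v_i^Tu_i=0$ and $z^Tu_i=1$. Set $u_{N+1}=e_\ell/z_\ell$ and $u_{N+2}=e_m/z_m$. Take successive differences of (3) with increments $hu_1,\dots,hu_{N+2}$, and evaluate at $t=\tau e_a$. Every term but the first disappears. Hence the $(N+2)$th difference of $g_{I,z}$ with step $h$ vanishes at $\tau$, for all small $h$ and $\tau$.

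Convolve $g_{I,z}$ with a smooth kernel of small support, divide that difference by $h^{N+2}$, and let $h\to0$. The convolution is then a polynomial of degree at most $N+1$ on a fixed interval around $0$. As the kernel shrinks, these polynomials converge uniformly to $g_{I,z}$, which is therefore a polynomial there.

*Step 2: positivity.* Only finitely many admissible $(I,z)$ have $z$ equal to some $(x_k)_I$ or $(\tilde x_j)_I$. Let $M$ have one row for each of them, and one column for each $f_k$ and each $\tilde f_j$. Its entries are the coefficients $0,\pm1$ in the definition of $g_{I,z}$. We claim that $M$ annihilates a strictly positive vector $(w,\tilde w)$. If $M$ has no rows, any such vector will do.

Suppose the claim fails. By (F4), the polyhedron $\{y:\ y^TM\ge0,\ y^TM\mathbf 1=1\}$ is nonempty. It is defined by rational data, so it contains a rational point. Clearing denominators and using Step 1, we obtain nonnegative integers $n_k,\tilde n_j$, not all zero, such that
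$$P=\sum_kn_kf_k+\sum_j\tilde n_j\tilde f_j$$
is a polynomial near $0$.

Consider a sum of independent variables made of $n_k$ copies of each of $\lambda_{ak}X_k$ and $-\lambda_{ak}X_k$, and $\tilde n_j$ copies of each of $\tilde\lambda_{aj}\tilde X_j$ and $-\tilde\lambda_{aj}\tilde X_j$. Its c.f. equals $e^{2P}$ near $0$. By (F1) the sum is Gaussian, and by (F2) some factor is Gaussian. This contradicts Definition 1(i).

*Step 3: conclusion.* Let $\alpha$ be as in the lemma, and put $I=\operatorname{supp}\alpha\cup\{a\}$. At a point $x$ with $x_a=1$, the monomial $x^\alpha$ depends only on $x_I$, and it vanishes unless $(I,x_I)$ is admissible. Multiply the equation in row $(I,z)$ by $z^\alpha$ and sum over $z$. This gives (2). ∎

### 4.2 Proof of Theorems 5(i) and 7(i)

Theorem 5(i) follows from Theorem 7(i) with $p=2$, so we prove the latter.

Fix an anchor $a$ that belongs to a pair of $\mathcal J$. Let $\mathcal V_a$ be the span of the monomials $\xi^\alpha$ indexing the rows of $B_{p,a}(\Lambda)$. Its elements are homogeneous of degree $p$. By $R_p$, there are $q_1,\dots,q_K\in\mathcal V_a$ with
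$$q_k(\lambda_{k'})=\mathbf 1\{k=k'\}.$$

Let $q\in\mathcal V_a$, let $b$ be any coordinate, and let $c\in\mathbb R$. Each monomial of $q$, $q^2$ or $(\xi_b-c)^2q^2$ involves at most $2p+1$ coordinates. Its support, together with $a$, contains a pair of $\mathcal J$. So (2), with $r=2p+2$, extends by linearity to these three polynomials.

Since the weights are positive, we obtain the following rule.

(∗) *If $q^2$ or $(\xi_b-c)^2q^2$ vanishes at every $x_k$, then it vanishes at every $\tilde x_j$.*

We deduce that
$$q_k(\tilde x_j)\ne0\quad\Longrightarrow\quad\lambda_{ak}\ne0\ \text{ and }\ \tilde x_j=x_k. \tag{4}$$
Indeed, if $\lambda_{ak}=0$, then $q_k^2$ vanishes at every $x_{k'}$, and (∗) gives $q_k(\tilde x_j)=0$. If $\lambda_{ak}\ne0$, then $(\xi_b-x_{bk})^2q_k^2$ vanishes at every $x_{k'}$. By (∗), $q_k(\tilde x_j)\neq0$ then forces $\tilde x_{bj}=x_{bk}$ for every $b$.

Now take any column $\tilde\lambda_j$. Choose $\{a,\ell\}\in\mathcal J$ with $\tilde\lambda_{aj}\tilde\lambda_{\ell j}\neq0$, and use $a$ as the anchor. The polynomial
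$$q(\xi)=\xi_a^{p-1}\xi_\ell-\sum_{k=1}^K\lambda_{ak}^{p-1}\lambda_{\ell k}\,q_k(\xi)$$
belongs to $\mathcal V_a$. It vanishes at every $\lambda_k$, hence at every $x_k$. By (∗), $q(\tilde x_j)=0$. The first term of $q$ is nonzero at $\tilde x_j$, so $q_k(\tilde x_j)\ne0$ for some $k$. By (4), $\tilde\lambda_j$ is a multiple of $\lambda_k$.

Conversely, take any column $\lambda_k$. Choose an anchor $a$ that belongs to a pair of $\mathcal J$ and has $\lambda_{ak}\ne0$. Applying (2) to $q_k$ gives
$$\sum_j\tilde w_j\,q_k(\tilde x_j)=w_k\lambda_{ak}^{-p}\ne0.$$
So $q_k(\tilde x_j)\ne0$ for some $j$, and (4) applies again. ∎

### 4.3 Lemmas 10 and 11

These lemmas recover the latent laws once the loadings are known. For a function $H(\tau,s,u)$, consider the identity
$$H(\tau,s,u)\,H(\tau,0,0)=H(\tau,s,0)\,H(\tau,0,u). \tag{5}$$
Given functions $\psi_1,\dots,\psi_K$, an index $a$, and a pair $\{\ell,m\}\in\mathcal J$, put
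$$\Psi_{a\ell m}(\tau,s,u)=\prod_{k=1}^K\psi_k(\lambda_{ak}\tau+\lambda_{\ell k}s+\lambda_{mk}u).$$
The index $a$ may equal $\ell$ or $m$.

**Lemma 10** *Let $A_{\mathcal J}(\Lambda)$ have rank $K$, and fix $a$ and $\tau_0$. Suppose that each $\psi_k$ is continuous near $\lambda_{ak}\tau_0$ and equals $1$ at that point. Suppose also that $\Psi_{a\ell m}$ satisfies (5) near $(\tau_0,0,0)$ for every $\{\ell,m\}\in\mathcal J$. If $\lambda_{ak}\ne0$, then the principal logarithm $\rho_k=\ln\psi_k$ is a polynomial of degree at most two near $\lambda_{ak}\tau_0$.*

**Proof.** Let $S(\tau,s,u)=\sum_k\rho_k(\lambda_{ak}\tau+\lambda_{\ell k}s+\lambda_{mk}u)$. Near $(\tau_0,0,0)$ we have
$$S(\tau,s,u)-S(\tau,s,0)-S(\tau,0,u)+S(\tau,0,0)=0. \tag{6}$$
This is because the left side is continuous, takes values in $2\pi i\mathbb Z$, and vanishes at $s=u=0$.

Let $\vartheta$ be a smooth function supported close to $\tau_0$. Multiply (6) by $\vartheta'(\tau)$ and integrate over $\tau$. The terms with $\lambda_{ak}=0$ do not depend on $\tau$, so they drop out. For the others, put $h_k(\tau)=\rho_k(\lambda_{ak}\tau)$ and $x_k=\lambda_k/\lambda_{ak}$. Then
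$$\int h_k(\tau+x_{\ell k}s+x_{mk}u)\,\vartheta'(\tau)\,d\tau=\int h_k(\tau)\,\vartheta'(\tau-x_{\ell k}s-x_{mk}u)\,d\tau,$$
which is smooth in $(s,u)$. Applying $\partial_s\partial_u$ at $s=u=0$ yields
$$\sum_{k:\lambda_{ak}\ne0}\lambda_{\ell k}\lambda_{mk}\;\lambda_{ak}^{-2}\int h_k\,\vartheta'''\,d\tau=0\qquad\text{for all }\{\ell,m\}\in\mathcal J.$$
By the rank condition, each integral is zero. As $\vartheta$ is arbitrary, the third distributional derivative of $h_k$ vanishes near $\tau_0$. ∎

**Lemma 11** *Let $r\ge3$, and let $(\Lambda,X,U)$ and $(\Lambda,\tilde X,\tilde U)$ be $r$-equivalent. Suppose that $A_{\mathcal J}(\Lambda)$ has rank $K$ and that the first representation satisfies Assumption 3. Then there is $c\in\mathbb R^K$ such that $\tilde X_k\overset d=X_k+c_k$ for all $k$, and $\tilde U_I\overset d=(U-\Lambda c)_I$ whenever $|I|\le r$.*

**Proof.** *Step 1: elimination of the errors.* Fix $a$ and $\{\ell,m\}\in\mathcal J$. Let $F,E,\tilde F,\tilde E$ be the c.f.'s of $\Lambda X$, $U$, $\Lambda\tilde X$, $\tilde U$, evaluated at $\tau e_a+se_\ell+ue_m$. At most three coordinates are involved, so $FE=\tilde F\tilde E$.

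By Definition 1(iv), each of $E$ and $\tilde E$ is the product of a function of $(\tau,s)$ and a function of $(\tau,u)$. Both therefore satisfy (5). Let $D$ be the set of $(\tau,s,u)$ such that $FE$ is nonzero at the four arguments appearing in (5). Then $\tilde F/F=E/\tilde E$ satisfies (5) on $D$. The set $D$ contains a neighborhood of the origin.

*Step 2: the origin.* Near $0$, put $\psi_k=\varphi_{\tilde X_k}/\varphi_{X_k}$, so that $\tilde F/F=\Psi_{a\ell m}$. Apply Lemma 10 with $\tau_0=0$, for every $a$. No column of $\Lambda$ is zero, so for every $k$ we get $\rho_k(v)=b_kv+\beta_kv^2$ near $0$.

Setting $\tau=0$ in (6) gives $\sum_k\beta_k\lambda_{\ell k}\lambda_{mk}=0$ for all $\{\ell,m\}\in\mathcal J$. Hence all $\beta_k$ are zero. Since $\psi_k(-v)=\overline{\psi_k(v)}$, we have $b_k=ic_k$ with $c_k$ real.

Replace $\tilde X$ by $\tilde X-c$ and $\tilde U$ by $\tilde U+\Lambda c$. This preserves Definition 1 and $r$-equivalence. We may therefore assume that $\varphi_{\tilde X_k}=\varphi_{X_k}$ near $0$ for all $k$.

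*Step 3: continuation.* If $X_k$ has an exponential moment, then $\tilde X_k\overset d=X_k$ by (F3), and we set $\psi_k\equiv1$. If this covers all factors, we go directly to Step 4. For each remaining factor, $\psi_k=\varphi_{\tilde X_k}/\varphi_{X_k}$ is continuous on $\mathbb R$ by Assumption 3(a).

The set $D$ is now dense. Indeed, the factors' c.f.'s have at most isolated zeros. Moreover, at each of the four arguments, $E$ is some $\varphi_{U_I}$ with $|I|\le3$, composed with a linear map onto $\mathbb R^I$, so Assumption 3(b) applies. Thus $D$ is a finite intersection of dense open sets. Since $\Psi_{a\ell m}$ is continuous and equals $\tilde F/F$ wherever $F\neq0$, it satisfies (5) everywhere.

Fix $a$. Let $T>0$ be the supremum of the numbers $T'$ such that $\psi_k(\lambda_{ak}\tau)=1$ for all $k$ and all $|\tau|\le T'$. Suppose that $T<\infty$. By continuity, Lemma 10 applies at $\tau_0=\pm T$. For $\lambda_{ak}\ne0$, the function $\ln\psi_k(\lambda_{ak}\tau)$ is then a polynomial near $\tau_0$. It vanishes on one side of $\tau_0$, hence on both sides. This contradicts the definition of $T$.

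So $T=\infty$. Letting $a$ vary, we obtain $\psi_k\equiv1$ for all $k$.

*Step 4: the errors.* Let $|I|\le r$. The vectors $(\Lambda X)_I$ and $(\Lambda\tilde X)_I$ now have the same c.f., and it is nonzero on a dense set. Dividing by it shows that $\varphi_{U_I}=\varphi_{\tilde U_I}$ on that set, and so everywhere by continuity. ∎

### 4.4 Proof of Theorems 5(ii) and 7(ii)

We first check that $R_1$ implies $\operatorname{rank}A_{\mathcal J}(\Lambda)=K$. Suppose that $A_{\mathcal J}(\Lambda)\beta=0$. For each $a$ belonging to a pair of $\mathcal J$, the vector $(\beta_k\lambda_{ak})_k$ lies in the kernel of $B_{1,a}(\Lambda)$, so it is zero. By Definition 1(ii), $\beta=0$.

In both theorems, then, $A_{\mathcal J}(\Lambda)$ has rank $K$, and no two columns of $\Lambda$ are proportional. Consider an equivalent representation with no two proportional columns. By part (i), $\tilde K=K$ and, after renumbering, $\tilde\lambda_k=d_k\lambda_k$ with $d_k\ne0$. Replace $(\tilde\lambda_k,\tilde X_k)$ by $(\lambda_k,d_k\tilde X_k)$ and apply Lemma 11. ∎

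### 4.5 Proof of Theorem 8

We start from the classical parity example of limited independence, and transfer its high-order dependence to the errors.

*Loadings and factors.* Let $n=2p+2$, and let
$$Q_\pm=\Big\{x\in\{-1,1\}^n:\ \prod_ix_i=\pm1\Big\}.$$
Both sets are invariant under $x\mapsto-x$, since $n$ is even. For $p\ge2$, put $L=n+1$ and $x^*=(x_1,\dots,x_n,x_1)^T$. For $p=1$, put $L=8$ and let $x^*$ list each coordinate of $x$ twice.

Fix $\gamma>0$ with $\gamma\,2^ne^L<\ln2$. The columns of $\Lambda$ are the vectors $\sqrt{2\gamma}\,x^*$ with $x\in Q_+$ and $x_1=1$. Those of $\tilde\Lambda$ are defined likewise from $Q_-$. Each matrix has $2^{n-2}=4^p$ columns. All columns have the same first entry and are distinct, so no two are proportional.

In both models, let the factors be independent copies of $(N-N')/\sqrt{2\gamma}$, where $N$ and $N'$ are independent Poisson variables with mean $\gamma$. Then
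$$\varphi_{\Lambda X}(t)=\exp\Big(\gamma\sum_{x\in Q_+}\big(e^{it^Tx^*}-1\big)\Big),$$
and the same formula with $Q_-$ gives $\varphi_{\tilde\Lambda\tilde X}$.

Define the signed measure $\sigma=\gamma\sum_{x\in\{-1,1\}^n}\big(\prod_ix_i\big)\,\delta_{x^*}$, and let $\hat\sigma$ be its Fourier transform. Then
$$\frac{\varphi_{\Lambda X}(t)}{\varphi_{\tilde\Lambda\tilde X}(t)}=e^{\hat\sigma(t)},\qquad\hat\sigma(t)=\gamma\,(2i)^n\prod_{j=1}^n\sin s_j,$$
where $s_j$ is the sum of the $t_\ell$ over the positions at which $x^*$ lists $x_j$. If $t$ has at most $n-1=2p+1$ nonzero coordinates, then some $s_j$ is zero, and $\hat\sigma(t)=0$.

*Errors.* Let $U$ be independent of $X$, with density $g(u)=2^{-L}e^{-\|u\|_1}$. Define
$$\tilde g=g+\sum_{j\ge1}\frac{\sigma^{*j}*g}{j!},$$
where $\sigma^{*j}$ is the $j$th convolution power of $\sigma$. Since $g(u-x^*)\le e^Lg(u)$, we have
$$|\tilde g-g|\le\big(\exp(\gamma\,2^ne^L)-1\big)\,g<g.$$
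So $0<\tilde g<2g$. The Fourier transform of $\tilde g$ is $\varphi_Ue^{\hat\sigma}$, which equals $1$ at the origin. Hence $\tilde g$ is a probability density.

Let $\tilde U$ have this density and be independent of $\tilde X$. Then $\varphi_{\tilde\Lambda\tilde X}\,\varphi_{\tilde U}=\varphi_{\Lambda X}\,\varphi_U$. Also, $\tilde U_I\overset d=U_I$ whenever $|I|\le2p+1$. This proves (i), (iii) and (iv).

*Ranks.* For $S\subset\{2,\dots,n\}$ with $|S|\le p$, consider the function $x_S=\prod_{i\in S}x_i$ on the columns of either matrix. There are $\sum_{j\le p}\binom{2p+1}{j}=4^p$ such functions.

They are pairwise orthogonal. Indeed, if $S\ne S'$, then $x_Sx_{S'}=x_T$ for a nonempty proper subset $T$ of $\{2,\dots,n\}$. Flip one coordinate in $T$ and one in $\{2,\dots,n\}\setminus T$. This permutes the columns and changes the sign of $x_T$, so $x_T$ sums to zero.

For $p\ge2$, each $x_S$ is, up to a nonzero constant, the row of a degree-$p$ monomial in at least two coordinates. Use $\xi_1^{p-|S|}\prod_{i\in S}\xi_i$ if $S\ne\emptyset$, and $\xi_1^{p-1}\xi_{n+1}$ if $S=\emptyset$. These rows belong to every $B_{p,a}$, and to $A_2$ when $p=2$.

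For $p=1$, the four functions are proportional to rows of the loading matrix. Each appears twice, so all four survive the deletion of any row. This proves (ii). ∎

### 4.6 Proof of Proposition 9

We use a known pair of c.f.'s (Feller, 1971, Section XV.2a). Let $\tilde\phi$ have period 4 and equal $1-|t|$ on $[-2,2]$, and let $\phi=|\tilde\phi|$. Their Fourier series are
$$\tilde\phi(t)=\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(j\pi t/2)}{j^2},\qquad\phi(t)=\frac12+\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(j\pi t)}{j^2}.$$
Both are c.f.'s of non-Gaussian laws, and both vanish exactly at the odd integers. The largest atoms of these laws have masses $4/\pi^2$ and $1/2$, so neither law is an affine image of the other.

Index the columns of $\Lambda$ by $v\in\mathbb F_2^{r+1}$. Index its rows by $u\in\mathbb F_2^{r+1}$, listing $u=0$ twice, and put $\lambda_{uv}=(-1)^{u^Tv}$. Then $A_2(\Lambda)$ contains a Hadamard matrix of order $K=2^{r+1}$, so it has rank $K$.

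Given any $r$ rows, some $v_0\ne0$ is orthogonal to their indices. The columns $v$ and $v+v_0$ then agree on these rows. Hence, with i.i.d. factors and independent standard Gaussian errors, every $r$-dimensional marginal of $Y$ depends on the factors' c.f. only through its square. As $\phi^2=\tilde\phi^2$, the two choices of factor law give $r$-equivalent representations. ∎
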